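# PROJECTIVE COUPLINGS AND DUAL EXTREMUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

## SECTION ONE

## Introduction

Conjugate functions can be defined with any function $c(x,y)$ in place of the inner product, and dual extremum problems have been built in this way for more than fifty years. Our purpose is to find out for which $c$ the duality theorem is true. We shall answer this when $x$ ranges over a compact connected space and $c$ depends smoothly, and without redundancy, on finitely many dual parameters, at least two in number. No linear structure will be assumed on either side. We begin by recalling the theorem in question.

Write $[x,y]$ for the inner product and $A^*$ for the transpose of a matrix $A$. Extending work of Fenchel [7], Rockafellar [18, §§4–5] proved that

$$\inf_x\{f(x)-g(Ax)\}=\max_y\{g^*(y)-f^*(A^*y)\} \tag{1.1}$$

for closed proper convex $f$ and concave $g$, under a consistency condition. When $f$ and $g$ are polyhedral it is enough that the left side be finite. That case contains the duality theorem for linear programs.

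Now let $X$ and $Y$ be topological spaces. A continuous function $c:X\times Y\to R$ will be called a *coupling*, and the functions $c(\cdot,y)-t$ on $X$, where $y\in Y$ and $t\in R$, will be called *elementary*. A function is *$c$-convex* if it is the supremum of a non-empty family of elementary functions and is not identically $+\infty$. Infima give the *$c$-concave* functions in the same way. In either case we say *polyhedral* if the family is finite. Following Moreau [14], the conjugates of a $c$-convex $f$ and a $c$-concave $g$ are

$$f^*(y)=\sup_x\{c(x,y)-f(x)\},\qquad g^*(y)=\inf_x\{c(x,y)-g(x)\}.$$

**DEFINITION 1-A**

Let $X$ be compact. The coupling $c$ is *gap-free* if

$$\min_x\{f(x)-g(x)\}=\sup_y\{g^*(y)-f^*(y)\} \tag{1.2}$$

for all polyhedral $c$-convex $f$ and polyhedral $c$-concave $g$. It is *exact* if the supremum is also always attained.

The inequality $\ge$ in (1.2) holds for every coupling. Moreover $g^*(y)-f^*(y)\ge\mu$ if and only if

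$$g+\mu\le c(\cdot,y)-t\le f\quad\text{for some }t. \tag{1.3}$$

Thus, if $c$ is gap-free, an elementary function can be inserted between polyhedral $f$ and $g$ whenever $f>g$ on $X$. If $c$ is exact, this can be done whenever $f\ge g$.

**DEFINITION 1-B**

A coupling is *admissible, with $m$ parameters*, if

(a) $X$ is a compact connected Hausdorff space, and $Y$ is a connected smooth $m$-dimensional manifold without boundary;

(b) $y\mapsto c(\cdot,y)$ is a $C^\infty$ mapping into $C(X)$, and modulo constant functions it is an embedding, i.e. an immersion and a homeomorphism onto its image;

(c) $c(x,\cdot)-c(x',\cdot)$ is constant only when $x=x'$.

Condition (c) can always be arranged by identifying points of $X$. No differentiability in $x$ is required, nor any relation between $m$ and the dimension of $X$.

Our main result (Theorem 5-E) is that an admissible coupling with $m\ge2$ parameters is exact if and only if it is *projective*. This means that $c$ is a simple root of an equation

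$$[\xi(x),\,e^{c(x,y)T}\eta(y)]=0, \tag{1.4}$$

where $T$ is a square matrix, which can be taken of order $m+2$, and that $X$ and $Y$ satisfy the convexity conditions in Definition 2-A. Even the gap-free property forces (1.4), and forces $X$ to be homeomorphic to an $m$-dimensional ball. Geometrically, the graphs of the elementary functions become pieces of hyperplanes, and the addition of constants becomes a one-parameter group of projective transformations.

The inner product corresponds to a nilpotent $T$ of rank one, but it is far from being the only solution. Every non-scalar $T$ occurs, and $T$ is determined by $c$ up to similarity and addition of a multiple of the identity (§6). For all projective couplings with $X$ compact we shall prove the analog of (1.1), including the mapping $A$, with attainment in the polyhedral case (§3). For example, this applies to $c(x,y)=\operatorname{arsinh}[x,y]$, with $x$ in a ball about the origin and $A$ an arbitrary matrix.

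The literature on general conjugates contains weak duality, biconjugation, and criteria for particular functions to have no gap; see [19], [3], [6], [20]. Separation theorems for two-parameter families of functions on an interval are given in [16]. We know of no earlier determination of the couplings which satisfy (1.2). Artstein-Avidan and Milman [1] characterize the classical conjugate, but take the vector space and its convex functions as given. Cantwell and Kay [5] recover a vector space from axioms in which lines are postulated.

The closest earlier work belongs to optimal transportation. If $c$ is smooth and non-degenerate in both variables, the condition we shall reach in Lemma 4-C is the vanishing of the Ma–Trudinger–Wang tensor [13], and Corollary 2-C is Loeper's maximum principle [12] for both $c$ and $-c$. Known costs with vanishing tensor include the logarithmic ones [22] and Nguyen's functions of $[x,y]$, among them the inverse hyperbolic sine [15]. For the metric of Kim and McCann [10] the condition is one of Bochner flatness, and local models derived from one-parameter subgroups of $SL(m+2,R)$ appear in the classification of Cahen and Schwachhöfer [4], which follows Bryant [2]. We therefore claim no novelty for these local models. What is new is that they obey the duality theorem, and that within the class above this theorem alone forces them, globally. The proofs do not depend on the papers just mentioned.

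## SECTION TWO

## Projective Couplings

**DEFINITION 2-A**

A coupling $c$ is *projective, with generator $T$*, where $T$ is a real $N\times N$ matrix, if there are continuous mappings $\xi:X\to R^N$ and $\eta:Y\to R^N$ with the following properties. First, writing $c$ for $c(x,y)$,

$$[\xi(x),e^{cT}\eta(y)]=0,\qquad J(x,y)=[\xi(x),Te^{cT}\eta(y)]>0. \tag{2.1}$$

Second, each of the mappings

$$F_y(x)=e^{cT^*}\xi(x)/J(x,y),\qquad G_x(y)=e^{cT}\eta(y)/J(x,y) \tag{2.2}$$

is a homeomorphism (of $X$, respectively $Y$) onto a convex set.

The definition is symmetric in $X$ and $Y$. Each $y$ gives $X$ a convex structure through $F_y$, and these structures generally vary with $y$. We shall need the following fact also at a stage where only part of the definition has been verified.

**LEMMA 2-B**

Suppose that (2.1) holds and that $F_{y_0}$ is a homeomorphism onto a convex set. Let $\varphi_0=c(\cdot,y_0)-t_0$ and $\varphi=c(\cdot,y)-t$ agree at some point $x_0$. Then, for every $x$, the number $\varphi_0(x)-\varphi(x)$ has the same sign (positive, zero or negative) as

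$$k(x)=[F_{y_0}(x),\,e^{(t-t_0)T}\eta(y)].$$

*Proof:* Put $d=\varphi_0-\varphi$. Then

$$J(x,y_0)\,k(x)=[\xi(x),e^{(c(x,y)+d(x))T}\eta(y)].$$

By (2.1) and continuity, $k$ and $d$ have the same sign throughout a neighborhood of each zero of $d$.

Identify $X$ with the convex set $F_{y_0}(X)$, so that $k$ is affine. The zero set of $d$ is a non-empty, closed, relatively open subset of the convex set $\{k=0\}$, and hence is all of it. Therefore $d$ has constant sign on the convex set $\{k>0\}$. If this set is not empty it has $x_0$ in its closure, so the sign is positive. The set $\{k<0\}$ is treated likewise.

**COROLLARY 2-C**

Suppose that (2.1) holds.

(a) If $F_{y_0}$ is a homeomorphism onto a convex set, the difference between $c(\cdot,y_0)-t_0$ and any elementary function has the sign of an affine function of $F_{y_0}(x)$.

(b) Suppose that $G_{x_0}$ is a homeomorphism onto a convex set, and that $G_{x_0}(y)$ is a convex combination of the points $G_{x_0}(y_j)$. If the elementary functions $\varphi$ and $\varphi_j$ belonging to $y$ and $y_j$ all agree at $x_0$, then $\min_j\varphi_j\le\varphi\le\max_j\varphi_j$ on $X$.

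*Proof:* If the two functions in (a) agree somewhere, the lemma applies. Otherwise their difference has constant sign, since $X$ is connected. Interchanging $X$ and $Y$ in (a), we see that, for fixed $x$ and $s$, the number $c(x,y)-c(x_0,y)-s$ has the sign of an affine function of $G_{x_0}(y)$. Taking for $s$ the largest and then the smallest of the numbers $c(x,y_j)-c(x_0,y_j)$ gives (b).

## SECTION THREE

## The Duality Theorem

**THEOREM 3-A (Duality Theorem)**

Let $c$ and $c'$ be projective couplings on $X\times Y$ and $X'\times Y'$, with $X$ compact. Let $A:X\to X'$ and $A^*:Y'\to Y$ be continuous mappings such that

$$c'(Ax,y')=c(x,A^*y')\quad\text{for all }x\in X,\ y'\in Y'.$$

Then, for every $c$-convex $f$ and $c'$-concave $g$,

$$\min_x\{f(x)-g(Ax)\}=\sup_{y'}\{g^*(y')-f^*(A^*y')\}. \tag{3.1}$$

The supremum is attained if $f$ and $g$ are polyhedral. In particular, $c$ is exact.

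*Proof:* The inequality $\ge$ follows from the definitions. If $\psi$ is elementary on $X'$, then $\bar\psi=\psi\circ A$ is elementary on $X$.

Suppose first that $f=\max_i\varphi_i$ and $g=\min_j\psi_j$ are polyhedral. After adding a constant to $f$, we can assume that the minimum in (3.1) is zero. Let it be attained at $x_0$. As in (1.3), it is enough to find an elementary $\psi$ with

$$\psi\ge g\ \text{ on }X',\qquad \bar\psi\le f\ \text{ on }X. \tag{3.2}$$

Let $B$ be the set of indices $j$ with $\psi_j(Ax_0)=g(Ax_0)$. We claim that

$$f\ge\min_{j\in B}\bar\psi_j\quad\text{on }X. \tag{3.3}$$

Otherwise there are $x_1$ and $k\in B$ with $f(x_1)<\bar\psi_k(x_1)=\min_{j\in B}\bar\psi_j(x_1)$. Join $x_0$ to $x_1$ by a segment in the convex structure belonging to $\bar\psi_k$. By 2-C(a), at every point of this segment other than $x_0$ we have $\varphi_i<\bar\psi_k\le\bar\psi_j$ for all $i$ and all $j\in B$. Near $x_0$ the other indices $j$ do not affect $g\circ A$. Hence $f<g\circ A$ at some point, which is impossible. This proves (3.3).

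Let $\Delta$ be the simplex of weights $\beta=(\beta_j)_{j\in B}$, and let $\psi_j$ belong to $y'_j$. With $G'$ formed from $c'$ as in (2.2), define $y'(\beta)$ by

$$G'_{Ax_0}(y'(\beta))=\sum_j\beta_jG'_{Ax_0}(y'_j).$$

Let $\psi_\beta$ be the elementary function belonging to $y'(\beta)$ which agrees with $g$ at $Ax_0$. It depends continuously on $\beta$, and by 2-C(b)

$$g\le\psi_\beta\le\max\{\psi_j\mid\beta_j>0\}. \tag{3.4}$$

Suppose that no $\psi_\beta$ satisfies (3.2). Then the open sets $O_x=\{\beta\mid f(x)<\bar\psi_\beta(x)\}$ cover $\Delta$. Take a finite subcover $O_{x_1},\dots,O_{x_r}$ and a subordinate partition of unity $\rho_1,\dots,\rho_r$. With $y=A^*y'(\beta)$, define $x(\beta)$ by

$$F_y(x(\beta))=\sum_l\rho_l(\beta)F_y(x_l).$$

This mapping has a closed graph and $X$ is compact, so it is continuous. By 2-C(a), $F_y$ carries the set $\{f<\bar\psi_\beta\}$ onto a convex set. Consequently

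$$f(x(\beta))<\bar\psi_\beta(x(\beta))\quad\text{for all }\beta. \tag{3.5}$$

Now consider the closed sets

$$C_j=\{\beta\mid\bar\psi_j(x(\beta))\ge\bar\psi_\beta(x(\beta))\},\qquad j\in B.$$

By (3.4), each $\beta$ lies in some $C_j$ with $\beta_j>0$. The Knaster–Kuratowski–Mazurkiewicz lemma [11] says that closed subsets of a simplex with this property have a common point. At such a point (3.5) contradicts (3.3). This settles the polyhedral case.

In general, let $\mu$ be a real number below the minimum in (3.1). At each $x$ we have $\varphi(x)-\bar\psi(x)>\mu$ for some members $\varphi$ and $\psi$ of the families defining $f$ and $g$. By compactness there are polyhedral $f_0\le f$ and $g_0\ge g$ with $f_0-g_0\circ A>\mu$ on $X$. Since $g^*\ge g_0^*$ and $f^*\le f_0^*$, the case already proved shows that the supremum in (3.1) is at least $\mu$.

*Remark:* The use of a continuous selection together with the lemma of [11] is a familiar device in generalized convexity; see Horvath [9].

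## SECTION FOUR

## Differential Consequences of Duality

Throughout this section $c$ is admissible and gap-free, with $m\ge2$ parameters. We shall apply (1.2) to elementary functions which are very close to one another.

Fix a point of $Y$ and local coordinates in which it is the origin. Subtracting $c(\cdot,0)$ from all elementary functions does not affect the hypotheses. We can therefore assume that, uniformly in $x$,

$$c(x,v)=[P(x),v]+\tfrac12Q_x(v)+O(|v|^3). \tag{4.1}$$

Here the vector $P(x)$ and the quadratic form $Q_x$ are continuous in $x$. Let $S=P(X)$. This set is compact and connected, and by the immersion condition it lies in no hyperplane.

**LEMMA 4-A**

If $\varphi_\varepsilon$ are elementary functions with $\max|\varphi_\varepsilon|=O(\varepsilon)$ as $\varepsilon\downarrow0$, then for small $\varepsilon$ we have $\varphi_\varepsilon=c(\cdot,\varepsilon u_\varepsilon)-\varepsilon t_\varepsilon$, where $u_\varepsilon$ and $t_\varepsilon$ are bounded.

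*Proof:* By the embedding condition, the parameter $y$ of $\varphi_\varepsilon$ tends to $0$. Since $S$ lies in no hyperplane, (4.1) shows that the oscillation of $c(\cdot,y)$ is at least a positive constant times $|y|$ for small $y$. Thus $y=O(\varepsilon)$, and the additive constant is then $O(\varepsilon)$ as well.

**THEOREM 4-B**

The set $S$ is convex and has a non-empty interior.

*Proof:* Let $a$ be a maximum, and $b$ a minimum, of finitely many affine functions on $R^m$, with $a>b$ on $S$. Replace each affine function $[p,v]-t$ by $c(\cdot,\varepsilon v)-\varepsilon t$. This produces polyhedral functions

$$f_\varepsilon=\varepsilon\,a\circ P+O(\varepsilon^2),\qquad g_\varepsilon=\varepsilon\,b\circ P+O(\varepsilon^2),$$

and $f_\varepsilon>g_\varepsilon$ for small $\varepsilon$. Insert an elementary function between them, divide by $\varepsilon$, and pass to a limit using 4-A. We obtain an affine function $\ell$ with $b\le\ell\le a$ on $S$.

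Now let $K_1$ and $K_2$ be polytopes with vertices in $S$ which have exactly one common point $p$. Suppose $p\notin S$. Let $h_i\ge0$ be a maximum of finitely many affine functions which vanishes precisely on $K_i$. Then $h_1+h_2>0$ on $S$, so $\lambda h_1-1>1-\lambda h_2$ on $S$ for large $\lambda$. An affine function lying between these two on $S$ is at most $-1$ at the vertices of $K_1$ and at least $1$ at those of $K_2$. Its value at $p$ gives a contradiction.

Thus $S$ is closed under crossings in the sense of Appendix A. By Theorem A-B it contains the interior of its convex hull. Being closed, it is convex.

**LEMMA 4-C**

Let $p=P(x')$ be an interior point of $S$, and let $p=\sum_i\lambda_iP(x_i)$ be a finite convex combination. If $[P(x_i)-p,v]=0$ for all $i$, then

$$Q_{x'}(v)=\sum_i\lambda_iQ_{x_i}(v). \tag{4.2}$$

*Proof:* We can assume $v\ne0$. Since $m\ge2$, we can choose $w$ linearly independent of $v$. Let $\kappa>\max_x|Q_x(v)-Q_x(w)|$, and put

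$$f_\varepsilon=\max_\pm\{c(\cdot,\pm\varepsilon v)\mp\varepsilon[p,v]\},\qquad
g_\varepsilon=\min_\pm\{c(\cdot,\pm\varepsilon w)\mp\varepsilon[p,w]\}-\tfrac12\varepsilon^2\kappa.$$

By (4.1),

$$\begin{aligned}
f_\varepsilon(x)&=\varepsilon\,|[P(x)-p,v]|+\tfrac12\varepsilon^2Q_x(v)+O(\varepsilon^3),\\
g_\varepsilon(x)&=-\varepsilon\,|[P(x)-p,w]|+\tfrac12\varepsilon^2(Q_x(w)-\kappa)+O(\varepsilon^3).
\end{aligned}$$

Hence $f_\varepsilon>g_\varepsilon$ for small $\varepsilon$. Insert $\varphi_\varepsilon=c(\cdot,\varepsilon u_\varepsilon)-\varepsilon t_\varepsilon$ between them, as in 4-A. Any limit point $(u,t)$ of $(u_\varepsilon,t_\varepsilon)$ satisfies

$$-|[q-p,w]|\le[q,u]-t\le|[q-p,v]|\quad\text{for all }q\in S.$$

All three terms vanish at the interior point $p$. The right inequality therefore makes $u$ a multiple of $v$, and the left makes it a multiple of $w$. Thus $u_\varepsilon\to0$.

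By (4.1), $\varphi_\varepsilon$ now differs from an affine function of $P(x)$ by $o(\varepsilon^2)$. It follows that

$$g_\varepsilon(x')\le\varphi_\varepsilon(x')=\sum_i\lambda_i\varphi_\varepsilon(x_i)+o(\varepsilon^2)\le\sum_i\lambda_if_\varepsilon(x_i)+o(\varepsilon^2).$$

This says that $Q_{x'}(w)-\kappa\le\sum_i\lambda_iQ_{x_i}(v)$. Letting $w\to v$ and $\kappa\to0$, we get one inequality in (4.2). The other follows by applying the same argument to $-c$, which is also admissible and gap-free.

**THEOREM 4-D**

There is a polynomial $Q(p,v)$ of the form

$$Q(p,v)=R_0(v)+R_1(p,v)+[p,v]\,K(p,v)+[p,v]^2L(p) \tag{4.3}$$

such that $Q_x(v)=Q(P(x),v)$ for all $x$ and $v$. Here $R_0$ is a quadratic form, $R_1$ is linear in $p$ and quadratic in $v$, $K$ is bilinear, and $L$ is linear.

*Proof:* Lemma 4-C with a single $x_i$ shows that $Q_x$ depends only on $p=P(x)$, as long as $p$ is interior to $S$. The resulting function $Q(p,v)$ is continuous, by compactness of $X$. By 4-C it is affine in $p$ along every direction orthogonal to $v$. Theorem B-A in Appendix B now gives (4.3).

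Suppose that $P(x)$ is a boundary point. Choose an interior point $q$ and a vector $v$ orthogonal to $q-P(x)$. Applying 4-C at the midpoint $p$ of $q$ and $P(x)$, we get

$$Q_x(v)=2Q(p,v)-Q(q,v)=Q(P(x),v).$$

As $q$ varies, these vectors $v$ fill a set with non-empty interior. The two quadratic forms are therefore equal.

## SECTION FIVE

## The Converse Theorem

We continue to assume that $c$ is admissible and gap-free, with $m\ge2$. Identify the elementary function $c(\cdot,y)-t$ with the point $(y,t)$ of the manifold $M=Y\times R$. The elementary functions which take the value $z$ at $x$ form a hypersurface

$$H(x,z)=\{(y,t)\mid c(x,y)-t=z\},$$

which we shall call a *sheet*. In local coordinates, the tangent spaces of the sheets through $(y,t)$ are the hyperplanes

$$\{(v,[p,v])\mid v\in R^m\},\qquad p=D_yc(x,y),\quad x\in X. \tag{5.1}$$

By 4-B, these vectors $p$ form a convex set with non-empty interior.

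**LEMMA 5-A**

There is a smooth torsion-free connection on $M$, invariant under translation in $t$, for which every sheet is totally geodesic.

*Proof:* Work in a chart of $Y$, and apply 4-D at each of its points. The coefficients of (4.3) are smooth in $y$. Indeed, near a given point they can be found by polynomial interpolation at finitely many suitably chosen points $D_yc(x_\alpha,y)$. For $V=(v,\tau)$ define quadratic forms $\Gamma^0,\dots,\Gamma^m$ by

$$\Gamma^0(V)=-R_0(v),\qquad\sum_{k=1}^mp_k\Gamma^k(V)=R_1(p,v)+\tau K(p,v)+\tau^2L(p).$$

Take their coefficients as Christoffel symbols, the index $0$ belonging to $t$. The covariant Hessian of $c(x,y)-t$, evaluated at $V=(v,[p,v])$ with $p=D_yc(x,y)$, is

$$Q(p,v)-\sum_kp_k\Gamma^k(V)+\Gamma^0(V)=0.$$

Thus the sheets are totally geodesic. This condition is affine in the connection, so the local connections can be combined by a partition of unity on $Y$.

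We shall use a classical theorem of Weyl [21]. Suppose that a smooth torsion-free connection on a connected manifold of dimension $m+1\ge3$ has curvature of the form

$$\mathcal R(U,V)W=\Pi(V,W)U-\Pi(U,W)V-(\Pi(U,V)-\Pi(V,U))W \tag{5.2}$$

for some field of bilinear forms $\Pi$. Then there are local coordinates in which its geodesics are straight lines. Consequently (see [8]) the universal cover has a *developing map*: a local diffeomorphism into the sphere of rays in $R^{m+2}$ which carries geodesics into great circles. Any two developing maps differ by an invertible linear transformation, unique up to a positive factor.

**LEMMA 5-B**

The curvature of the connection in 5-A has the form (5.2).

*Proof:* Fix a point of $M$. If $U$ and $V$ are tangent to a sheet, so is $\mathcal R(U,V)V$. For $U=(u,[p,u])$ and $V=(v,[p,v])$ this is a polynomial identity in $p,u,v$. It holds for an open set of $p$, and hence for all $p$. By continuity, every hyperplane containing $U$ and $V$ contains $\mathcal R(U,V)V$. That vector therefore lies in the span of $U$ and $V$.

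For $V\ne0$, the mapping $U\mapsto\mathcal R(U,V)V$ annihilates $V$, and modulo $V$ every vector is an eigenvector. Modulo $V$ it is thus a scalar $\alpha(V)$, and taking traces shows that $\alpha$ is a quadratic form. The vector $\alpha(V)U-\mathcal R(U,V)V$ is quadratic in $V$ and parallel to $V$. So it equals $\beta(U,V)V$ for a bilinear form $\beta$, and $\beta(V,V)=\alpha(V)$.

Define $\Pi$ by $2\Pi(U,V)-\Pi(V,U)=\beta(U,V)$. The two sides of (5.2) then agree when $W=V$. Their difference is skew in $U,V$ and in $V,W$, and it satisfies the first Bianchi identity. Hence it vanishes.

**THEOREM 5-C**

Let $c$ be an admissible gap-free coupling with $m\ge2$ parameters. Then there are a matrix $T$ of order $m+2$, a continuous $\xi$ and a smooth $\eta$ satisfying (2.1), such that

(a) the mapping $\Theta$ which sends $(y,t)$ to the ray of $e^{tT}\eta(y)$ is a local diffeomorphism;

(b) each $F_y$ is a homeomorphism of $X$ onto a compact convex set of dimension $m$.

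*Proof:* Let $\Theta$ be a developing map on $\tilde Y\times R$, where $\tilde Y$ is the universal cover of $Y$. The inverse image of a sheet is a graph over $\tilde Y$. It is connected and totally geodesic, so $\Theta$ carries it into a single linear hyperplane. Give this hyperplane the normal which points toward increasing $t$. By (5.1) and 4-B, the positive multiples of the normals of the sheets through a point $a$ contain an open subset of $\Theta(a)^\perp$.

A covering transformation changes $\Theta$ by a linear transformation $\Lambda$. It preserves every lifted sheet together with its two sides, so all these normals are eigenvectors of $\Lambda^*$ with positive eigenvalues. Thus $\Lambda^*$ is a positive scalar on each subspace $\Theta(a)^\perp$. Two different subspaces of this kind span $R^{m+2}$ and have a non-zero intersection. Hence $\Lambda$ is a positive scalar, and $\Theta$ is defined on $M$ itself.

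Translation by $s$ preserves the connection. Therefore $\Theta(y,t+s)=\Lambda_s\Theta(y,t)$ for a unique $\Lambda_s$ with $|\det\Lambda_s|=1$. These form a continuous one-parameter group, so $\Lambda_s=e^{sT}$ for some $T$. Let $\eta(y)$ be the unit vector on the ray $\Theta(y,0)$, and let $\xi(x)$ be the unit normal belonging to $H(x,0)$. Then (a) holds, as does the equation in (2.1). The inequality in (2.1) holds because the $t$-direction is transverse to the sheets.

Differentiating (2.1) in $y$, we find

$$[F_y(x),\eta]=0,\qquad[F_y(x),T\eta]=1,\qquad[F_y(x),\partial_k\eta]=-\partial_kc(x,y). \tag{5.3}$$

By (a), the vectors $\eta,T\eta,\partial_1\eta,\dots,\partial_m\eta$ form a basis. So $F_y(x)$ is an injective affine function of $D_yc(x,y)$. It is therefore continuous in $x$, and hence so is $\xi$. Its range is convex and $m$-dimensional by 4-B.

Finally, suppose $F_y(x)=F_y(x')$, and let $s=c(x,y)-c(x',y)$. Then $\xi(x')$ is a positive multiple of $e^{sT^*}\xi(x)$. For every $y'$, both $c(x,y')$ and $c(x',y')+s$ are therefore roots $z$ of $[\xi(x),e^{zT}\eta(y')]=0$, and the first is a simple root. The set of $y'$ where they coincide is open, closed and non-empty. Thus $c(x,\cdot)-c(x',\cdot)$ is constant, and $x=x'$ by 1-B(c).

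**COROLLARY 5-D**

If $X$ is not homeomorphic to a closed $m$-dimensional ball, where $m\ge2$, then every admissible coupling on $X$ with $m$ parameters has a duality gap for some polyhedral pair.

This applies, for instance, when $X$ is a sphere or a torus. It also applies when $X$ is a cube and the elementary functions are all the polynomials of degree at most $d$, where $d\ge2$.

We can now prove the main result.

**THEOREM 5-E (Characterization Theorem)**

An admissible coupling with $m\ge2$ parameters is exact if and only if it is projective. The generator can then be taken of order $m+2$.

*Proof:* Sufficiency is part of 3-A. Suppose that $c$ is exact, and take $T,\xi,\eta$ from 5-C. It remains to show that each $G_{x_0}$ is a homeomorphism onto a convex set.

*Part 1.* Fix $x_0$, and write $v_y=G_{x_0}(y)$ and $\varphi_y=c(\cdot,y)-c(x_0,y)$. By 5-C(a), $y\mapsto v_y$ is a local diffeomorphism into the $m$-dimensional affine space

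$$E=\{v\mid[\xi(x_0),v]=0,\ [\xi(x_0),Tv]=1\}.$$

Let $W_{y_0}(x)=e^{-c(x_0,y_0)T^*}F_{y_0}(x)$, which is orthogonal to $v_{y_0}$. Lemma 2-B says that

$$\operatorname{sign}(\varphi_{y_0}(x)-\varphi_y(x))=\operatorname{sign}[W_{y_0}(x),v_y]. \tag{5.4}$$

If $v_y=v_{y_0}$, it follows that $\varphi_y=\varphi_{y_0}$, and so $y=y_0$. Thus $G_{x_0}$ is a homeomorphism onto a connected open subset of $E$.

*Part 2.* Suppose that $x_0$ is an interior point of the ball $X$. By invariance of domain, $F_y(x_0)$ is then relatively interior to $F_y(X)$ for every $y$. Let $Y_1$ and $Y_2$ be finite subsets of $Y$ such that the convex hulls of their images in $E$ have exactly one common point $v$. Put

$$f=\max_{y\in Y_1}\varphi_y,\qquad g=\min_{y\in Y_2}\varphi_y.$$

If $f(x)<g(x)$, choose $y_0\in Y_1$ with $\varphi_{y_0}(x)=f(x)$. By (5.4), $[W_{y_0}(x),v_y]$ is non-negative on $Y_1$ and negative on $Y_2$, contrary to the existence of $v$. Thus $f\ge g$.

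By exactness an elementary function lies between $f$ and $g$. It vanishes at $x_0$, so it is some $\varphi_{y_0}$. By (5.4),

$$\min_{y\in Y_1}[W,v_y]\le0\le\max_{y\in Y_2}[W,v_y] \tag{5.5}$$

for all $W=W_{y_0}(x)$. The positive multiples of these vectors fill a neighborhood of $\xi(x_0)$ in $v_{y_0}^\perp$, and $\xi(x_0)$ is orthogonal to $E$. Hence (5.5) holds for all $W\in v_{y_0}^\perp$, that is, for all affine functions on $E$ vanishing at $v_{y_0}$. So $v_{y_0}$ belongs to both convex hulls, and $v=v_{y_0}$.

The connected open set $G_{x_0}(Y)$ is therefore closed under crossings. By Theorem A-B it is convex.

*Part 3.* Now let $x_0$ be arbitrary. Let $v_0\ne v_1$ be points of $G_{x_0}(Y)$, with corresponding functions $\varphi_0,\varphi_1$ vanishing at $x_0$. We may assume that $\varphi_0(x_1)<\varphi_1(x_1)$ for some $x_1$. Let $v=(1-\theta)v_0+\theta v_1$, where $0<\theta<1$. For small $\delta>0$, 5-C(a) provides elementary functions $\varphi_0^\delta,\varphi_1^\delta$, tending to $\varphi_0,\varphi_1$, which $\Theta$ sends to the rays of

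$$v_0-\delta\theta\,\xi(x_0),\qquad v_1+\delta(1-\theta)\,\xi(x_0). \tag{5.6}$$

If $\Theta$ sends $\varphi$ to the ray of $w$, then $z=\varphi(x_0)$ solves

$$[\xi(x_0),e^{zT}w]=0. \tag{5.7}$$

For $w$ near a point of $E$, the left side is strictly increasing in $z$ near $0$. Hence $\varphi_0^\delta(x_0)>0>\varphi_1^\delta(x_0)$. At $x_1$ the two functions are in the opposite order. The interior of $X$ is connected and dense, so they agree at some interior point.

The vector $v$ is a convex combination of the vectors (5.6). Apply Part 2 and 2-C(b) at the interior point just found. They yield an elementary function $\varphi^\delta$, lying everywhere between $\varphi_0^\delta$ and $\varphi_1^\delta$, which $\Theta$ sends to the ray of $v$. The numbers $\varphi^\delta(x_0)$ tend to $0$ and solve (5.7) with $w=v$. Since $0$ is a simple root of that equation, $\varphi^\delta(x_0)=0$ for small $\delta$. This means that $v\in G_{x_0}(Y)$, and the proof is complete.

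## SECTION SIX

## Generators and Examples

Call two couplings *equivalent* if one arises from the other by homeomorphisms of $X$ and $Y$ and addition of a continuous function $a(x)+b(y)$. Equivalent couplings have the same generators, since $a$ and $b$ can be absorbed into $\xi$ and $\eta$. The next theorem shows that for each $m\ge2$ there is a continuum of inequivalent exact couplings.

**THEOREM 6-A**

Let $m\ge2$.

(a) Every non-scalar matrix of order $m+2$ generates an admissible exact coupling with $m$ parameters.

(b) If $T$ and $T'$ are generators of order $m+2$ of the same admissible coupling with $m$ parameters, then $T'$ is similar to $T+\lambda I$ for some real $\lambda$.

*Proof:* (a) Choose $\xi_0$ and $\eta_0$ with $[\xi_0,\eta_0]=0$ and $[\xi_0,T\eta_0]=1$. Let

$$E_1=\{x\mid[x,\eta_0]=0,\ [x,T\eta_0]=1\},\qquad E_2=\{y\mid[\xi_0,y]=0,\ [\xi_0,Ty]=1\}.$$

Near $(\xi_0,\eta_0)$ in $E_1\times E_2$, the equation $[x,e^{cT}y]=0$ defines an analytic function $c$ with $c(x,\eta_0)=c(\xi_0,y)=0$. Both $F_{\eta_0}$ and $G_{\xi_0}$ are identity mappings. On a fixed neighborhood, the mappings $F_y$ and $G_x$ are therefore diffeomorphisms into $m$-dimensional affine spaces, with uniform bounds on their second derivatives and on the inverses of their first derivatives. Such mappings take all sufficiently small balls to convex sets [17]. Thus $c$ is projective on $X\times Y$, where $X$ is a small closed ball about $\xi_0$ and $Y$ is a small open ball about $\eta_0$.

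The matrix of inner products of $\xi_0,T^*\xi_0$ with $\eta_0,T\eta_0$ has determinant $-1$. So the inner product pairs the direction spaces of $E_1$ and $E_2$ non-degenerately. Hence $D_yc(x,\eta_0)=-[x,\cdot\,]$ and $D_xc(\xi_0,y)=-[\,\cdot,y]$ are injective affine functions of $x$ and $y$. The first fact gives 1-B(c). The second shows that $y\mapsto c(\cdot,y)$, modulo constants, is an injective immersion near the compact closure of $Y$. This gives 1-B(b).

(b) Let $T,\xi,\eta$ be any representation of order $m+2$, with $|\eta|=1$. By 3-A and 5-C, $X$ is an $m$-dimensional ball, so the convex set $F_y(X)$ contains $m+1$ linearly independent vectors $F_y(x_k)$. Near the given $y$, $\eta$ is orthogonal to the independent smooth vectors $e^{c(x_k,y)T^*}\xi(x_k)$, and hence is smooth. Thus (5.3) holds. By 4-B it implies that $\eta,T\eta,\partial_1\eta,\dots,\partial_m\eta$ form a basis. The mapping $\Theta$ formed from this representation is therefore a local diffeomorphism which carries sheets into hyperplanes.

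Pull back the standard connection of the sphere by $\Theta$, and let $Z$ be its difference from the connection in 5-A. If $V$ is tangent to a sheet, so is $Z(V,V)$. The first argument in 5-B then shows that $Z(V,V)$ is parallel to $V$. The two connections thus have the same geodesics, and $\Theta$ is a developing map.

Consequently the mappings $\Theta$ belonging to $T$ and $T'$ differ by a linear transformation $\Lambda$, and $e^{tT'}$ is a positive multiple of $\Lambda e^{tT}\Lambda^{-1}$ for every $t$. Differentiation at $t=0$ finishes the proof.

**EXAMPLE 6-B (Rank One)**

If $T$ has rank one, then $T^2=\lambda T$, and $\xi$ and $\eta$ can be scaled so that $[\xi,T\eta]=1$. Equation (1.4) gives

$$c=-[\xi,\eta]\quad(\lambda=0),\qquad c=\lambda^{-1}\log(1-\lambda[\xi,\eta])\quad(\lambda\ne0).$$

These are the bilinear and the logarithmic couplings.

**EXAMPLE 6-C (Hyperbolic Sine)**

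Let $T=\operatorname{diag}(1,-1,0,\dots,0)$, $\xi=(\tfrac12,-\tfrac12,-x)$ and $\eta=(1,1,y)$. Then

$$c(x,y)=\operatorname{arsinh}[x,y],\qquad J=\cosh c.$$

The vector $F_y(x)$ is an injective affine function of $p=x/\cosh c$, and $x=p/(1-[p,y]^2)^{1/2}$. The whole space corresponds to the slab $|[p,y]|<1$. The ball $|x|\le r$ corresponds to the ellipsoid $|p|^2+r^2[p,y]^2\le r^2$. The same is true with $x$ and $y$ interchanged. Hence Theorem 3-A applies with $X$ such a ball in $R^n$, $Y=R^n$, $X'=Y'=R^k$, and any $k\times n$ matrix $A$. For $n\ge2$ this coupling is equivalent to neither of those in 6-B, since $T$ has three distinct eigenvalues.

**EXAMPLE 6-D (Phase)**

Let $X$ be the closed and $Y$ the open unit ball of $C^k$, write $x\cdot y=\sum_jx_jy_j$, and let

$$c(x,y)=\operatorname{Arg}(1+x\cdot y).$$

Take $\xi=(1,x)$ and $\eta=(1,y)$, use the real pairing $-\operatorname{Im}(\xi\cdot\eta)$, and let $T$ be multiplication by $-i$. Then (2.1) holds with $J=|1+x\cdot y|$, and $F_y(x)=(1,x)/(1+x\cdot y)$. The range of $F_y$ consists of the points $(1-q\cdot y,\,q)$ with $|q|^2\le|1-q\cdot y|^2$. It is convex, because $|q|^2-|q\cdot y|^2$ is positive semidefinite. The same reasoning applies to $G_x$. Thus this coupling is exact, and the addition of constants acts by rotation.

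*Remark:* Theorem 5-E does not extend to the following situations.

(i) Suppose $m=1$. Every smooth $c$ on $[0,1]\times(0,1)$ with $\partial^2c/\partial x\,\partial y>0$ has the properties in 2-C, with identity mappings in place of $F_y$ and $G_x$. The proof of 3-A shows that it is exact, so no equation is imposed on $c$. We have not classified the case $m=1$.

(ii) Suppose smoothness is dropped. Let $c(x,y)=\max\{0,x_1+y_1,\dots,x_m+y_m\}$ on $[0,1]^m\times(-1,0)^m$. The maximum of two elementary functions is elementary, so $c$ is exact. But two different elementary functions can agree on an open set, which 2-B excludes for projective couplings.

(iii) The family of all continuous functions on $X$ is trivially exact. This gives exceptions with infinitely many parameters and, when $X$ is a finite set, exceptions with $X$ disconnected.

Non-compact spaces $X$ have not been treated here.

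## APPENDIX A

## Connected Sets Closed under Crossings

**DEFINITION A-A**

A subset $S$ of a finite-dimensional affine space is *closed under crossings* if, whenever the convex hulls of two finite subsets of $S$ have exactly one common point, that point belongs to $S$.

**THEOREM A-B**

A connected set which is closed under crossings contains the relative interior of its convex hull.

*Proof:* We use induction on the dimension $m$ of the affine hull of $S$. The assertion is clear for $m\le1$. Let $m\ge2$, and regard the affine hull as a hyperplane in $R^{m+1}$ missing the origin. Let $C$ be the set of positive multiples of points of $S$. If the cones generated by two finite subsets of $C$ meet in just one ray, its non-zero points belong to $C$. We first prove:

(A.1) If $e_1,\dots,e_m\in S$ are affinely independent, and $S$ has points strictly on both sides of their hyperplane, then $S$ contains the relative interior of their convex hull $\Sigma$.

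Let $e_0$ and $t$ be points of $S$ on opposite sides. Use coordinates relative to the basis $e_0,\dots,e_m$, so that $t_0<0$. Write $s^+$ for the positive part of $s$.

If $s\in C$, then $s^+\in C$. Indeed, the cone generated by $s$ and the $e_i$ with $s_i<0$ meets the cone generated by the $e_i$ with $s_i>0$ precisely in the ray of $s^+$.

If $s\in C$ and $s_0\ge0$, let $s'=s+(s_0/|t_0|)t$, so that $s'_0=0$. Then $(s')^+\in C$. Indeed, the cone generated by $s$, $t$ and the $e_i$ with $s'_i<0$ meets the cone generated by the $e_i$ with $s'_i>0$ precisely in the ray of $(s')^+$.

All these vectors have a positive coordinate sum. After normalization, $s\mapsto((s^+)')^+$ is therefore a continuous retraction of $S$ onto $S\cap\Sigma$. The latter set is thus connected. It is closed under crossings, and its convex hull is $\Sigma$. The induction hypothesis gives (A.1).

At least one such simplex exists. Take $m+2$ distinct points of $S$ which span its affine hull. Their linear relation is unique up to a factor and has at least three non-zero coefficients. Two of these have the same sign. The corresponding points serve as $e_0$ and $t$, and the others as $e_1,\dots,e_m$.

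Next let $U\subseteq S$ be a relatively open convex set of dimension $m-1$ or $m$. Let $u\in U$ and $b\in S$ be distinct, with $b$ outside the affine hull of $U$ in the first case. Choose $m-1$ points of $U$, with centroid $u$, which together with $b$ are affinely independent. The hyperplane through these $m$ points has points of $U$ on both sides. By (A.1), the open segment from $u$ to $b$ lies in $S$.

Taking for $U$ the relative interior of $\Sigma$, with $b=e_0$, we see that $S$ has interior points. Taking for $U$ a ball in $S$, we see that the open segment from any interior point to any other point of $S$ lies in the interior. Thus the interior of $S$ is convex and has $S$ in its closure. This implies the assertion.

## APPENDIX B

## A Property of Fields of Quadratic Forms

**THEOREM B-A**

Let $\Omega$ be a non-empty open convex set in $R^m$, $m\ge2$. Let $Q(p,v)$ be a quadratic form in $v$ depending continuously on $p\in\Omega$. Suppose that, for each $v$, $Q(\cdot,v)$ is affine on every segment orthogonal to $v$. Then $Q$ has the form (4.3).

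*Proof:* The hypothesis is preserved, on slightly smaller convex sets, by convolution in $p$ with a smooth kernel. The functions (4.3) form a finite-dimensional space, which is closed under locally uniform limits. We can therefore assume that $Q$ is smooth. The hypothesis then reads

$$\partial_u^2Q(p,v)=0\quad\text{whenever }[u,v]=0.$$

This equation is inherited by the homogeneous term $R_k(p,v)$ of degree $k$ in the Taylor expansion of $Q$ in $p$ about any point. Fix $v\ne0$, and take $[p,v]$ as the first coordinate of $p$. Then $R_k$ has degree at most one in the remaining coordinates. For $k\ge2$ it is therefore divisible by $[p,v]^{k-1}$ as a polynomial in $p$.

The polynomial $[p,v]$ in $(p,v)$ is irreducible, since $m\ge2$, and it changes sign. Hence it divides every real polynomial which vanishes on its zero set. Repeated division shows that $R_k$ is divisible by $[p,v]^{k-1}$ as a polynomial in $(p,v)$.

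Since $R_k$ is quadratic in $v$, we must have $R_4=0$ at every point. Thus $Q$ is a polynomial of degree at most three in $p$. Expanding it about the origin, we obtain $R_2=[p,v]K(p,v)$ with $K$ bilinear, and $R_3=[p,v]^2L(p)$ with $L$ linear. This is (4.3).
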